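# The Hiemstra–Jones Test without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Hui, Lv, Wong and Zhu proved a central limit theorem for a fixed-lag version of the Hiemstra–Jones (HJ) causality statistic, assuming stationarity and a strong mixing rate faster than $k^{-r}$ for some $r>1$. One common change in volatility can make that statistic diverge for independent series. We construct a self-normalized statistic that is asymptotically standard normal without stationarity, under the weaker rate $o(1/k)$. For stationary data it is asymptotically equivalent to theirs. We also determine how much nonstationarity any test can tolerate. If a summable sequence $a(k)$ bounds the mixing coefficients and $\omega_n(k)$ bounds the drift over $k$ periods, then a valid test with power at every root-$n$ distance exists if and only if $\rho_n=\min_k\{a(k)+\omega_n(k)\}=o(n^{-1/2})$. The minimax separation rate is $n^{-1/2}+\rho_n$. For $a(k)=k^{-r}$, the admissible number of structural breaks is exactly $o(n^{(r-1)/(2r)})$.

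**Keywords:** Central limit theorem, Hiemstra–Jones test, Minimax rate, Nonstationarity, Strong mixing.

## 1 Introduction

Granger (1969) defined causality between time series through improved prediction. Hiemstra and Jones (1994), building on Baek and Brock (1992), gave a widely used nonlinear test of this kind. It considers two stretches of a series $X$ with similar pasts and asks whether similar pasts in a second series $Y$ change the chance that they stay close.

Diks and Panchenko (2005, 2006) showed that the HJ relation differs from conditional independence and proposed another statistic, which Diks and Wolski (2016) extended to higher dimensions. Bai et al. (2017a) kept the relation and observed that it depends on the distance $l$ between the two stretches. Their Theorem 3.1 is a central limit theorem for a statistic with fixed $l$. Bai et al. (2017b) proved the multivariate version.

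All of these results assume stationarity, although the HJ relation makes sense without it. Recent tests such as those of Shi and Shah (2026) and Tian, Waterbury and Düker (2026) address other null hypotheses by regression methods, as do Wieck-Sosa, Haddad and Ramdas (2025) for nonstationary series. The closest general method known to us is that of Mies (2023). It estimates time integrals of functions of local moments at the root-$n$ rate, under physical dependence and bounded $p$-variation of the data-generating mechanism.

In this paper we remove stationarity from the theorem of Bai et al. (2017a), weaken its mixing condition, and supply a consistent normalizer. Under the null hypothesis we restrict only the product of the changes in two conditional probabilities. The marginal laws and the dependence structure may otherwise change at every date. We then prove that no test can tolerate more drift. We know of no earlier result that identifies this boundary.

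Several ingredients are borrowed. Adding determinants of $2\times2$ tables over strata is due to Mantel and Haenszel (1959). Sample splitting with a bias of product form is familiar from Chernozhukov et al. (2018). Hall and Van Keilegom (2003) used intermediate lags to separate trend from dependence, and block variance estimates go back to Carlstein (1986). The rate $o(1/k)$ appears in the stationary central limit theorem of Merlevède and Peligrad (2000). Our lower bound is related to the confusion between regime changes and long memory (Diebold and Inoue, 2001), and to that between a rough mean and noise (Wang et al., 2008).

Section 2 recalls the fixed-lag test. Section 3 presents the new test and its optimality. Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

## 2 The Hiemstra–Jones Test at a Fixed Lag

Fix positive integers $l,m,L_x,L_y$ and a radius $e>0$. Put $L=\max(L_x,L_y)$ and $w=L+l+m$. We observe scalar or vector series $(X_t,Y_t)$ at the $T=n+w-1$ dates $1-L,\dots,n+l+m-1$. Their joint law may depend on $n$.

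Write $X_t^k=(X_t,\dots,X_{t+k-1})$, and let $\|\cdot\|$ be the maximum norm. For $1\le t\le n$ define the events

$$A_t^x=\{\|X_{t-L_x}^{L_x}-X_{t+l-L_x}^{L_x}\|\le e\},\qquad A_t^y=\{\|Y_{t-L_y}^{L_y}-Y_{t+l-L_y}^{L_y}\|\le e\},$$

$$A_t^+=\{\|X_t^m-X_{t+l}^m\|\le e\}.$$

Let

$$I_t=\big(1_{A_t^x\cap A_t^y\cap A_t^+},\ 1_{A_t^x\cap A_t^y},\ 1_{A_t^x\cap A_t^+},\ 1_{A_t^x}\big),\qquad C_t=EI_t=(C_{1t},\dots,C_{4t}).$$

The vector $I_t$ depends on a window of $w$ consecutive observations.

The HJ relation for the pair $(t,t+l)$ is $C_{1t}/C_{2t}=C_{3t}/C_{4t}$. With $Q(x)=x_1x_4-x_2x_3$ and $\gamma_t=Q(C_t)$, the null hypothesis is therefore

$$H_0:\quad \gamma_t=0\quad\text{for } t=1,\dots,n. \tag{1}$$

For stationary data this is the hypothesis of Bai et al. (2017a). They put $\hat C=n^{-1}\sum_t I_t$ and use

$$T_n=\sqrt n\left(\frac{\hat C_1}{\hat C_2}-\frac{\hat C_3}{\hat C_4}\right)=\frac{\sqrt n\,Q(\hat C)}{\hat C_2\hat C_4}. \tag{2}$$

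Let $\alpha(k)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $t$, all events $A$ determined by the observations up to $t$, and all events $A'$ determined by those from $t+k$ on. Their theorem assumes stationarity, $H_0$, and $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$. It concludes that $T_n\to N(0,\sigma^2)$ in distribution, where $\sigma^2$ is the long-run variance of $\nabla'I_t$ and

$$\nabla=(1/C_2,\ -C_1/C_2^2,\ -1/C_4,\ C_3/C_4^2)'.$$

Mixing must be understood jointly, as their proof requires. To see this, take $l=m=L_x=L_y=1$ and $e=3/2$. Let the $X_t$, $\zeta$ and $Y_0'$ be independent and uniform on $\{0,1,2\}$. Put $Y_t'=Y_{t-1}'+X_t-\zeta \pmod 3$ and $Y_t=2Y_t'$. Each series is i.i.d., and $H_0$ holds because $A_t^y=\{X_t=\zeta\}$ is independent of $X$. Yet on $\{\zeta=1\}$ we eventually have $\hat C_1/\hat C_2=1$, while $\hat C_3/\hat C_4\to17/21$.

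## 3 A Hiemstra–Jones Test for Nonstationary Series

Let

$$B(x,y)=\tfrac12(x_1y_4+x_4y_1-x_2y_3-x_3y_2),$$

so that $B(x,x)=Q(x)$. We measure the drift over $k$ periods by

$$d_n(k)=\frac1n\sum_{t=1}^{n-k}|Q(C_{t+k}-C_t)|.$$

Each summand is at most one, since it is the absolute determinant of a difference of two $2\times2$ subprobability tables.

Put $\theta_t=P(A_t^+\mid A_t^x)$ and $\eta_t=P(A_t^y\mid A_t^x)$, with arbitrary values in $[0,1]$ if $C_{4t}=0$. Under $H_0$ we have $C_t=C_{4t}(\theta_t\eta_t,\eta_t,\theta_t,1)$, and hence

$$-Q(C_t-C_s)=2B(C_t,C_s)=C_{4t}C_{4s}(\theta_t-\theta_s)(\eta_t-\eta_s). \tag{3}$$

Under the null, therefore, the drift is small as soon as one of $\theta$ and $\eta$ varies slowly.

**Definition 3.1.** Let $a:\mathbb N\to(0,1]$ be nonincreasing, with $ka(k)\to0$. Let $\omega_n:\mathbb N\to[0,1]$ be nondecreasing, with $\omega_n(k)/k$ nonincreasing. The class $\mathcal P_n$ consists of all laws with $\alpha(k)\le a(k)$ and $d_n(k)\le\omega_n(k)$ for every $k\ge1$. Its subclass satisfying $H_0$ is $\mathcal P_n^0$. Put

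$$\rho_n=\min_{1\le k\le n}\{a(k)+\omega_n(k)\}.$$

We now construct the statistic. Choose an integer gap $g$ with $w<g\le2\sqrt n$, and let $N=4g\lfloor n/(4g)\rfloor$. Cut $\{1,\dots,N\}$ into consecutive cells of length $g$, and take the cells in consecutive groups of four. Within each group, pair the first cell with the third and the second with the fourth.

Let $\Pi(t)$ be the cell paired with the one containing $t$. Then $s\in\Pi(t)$ if and only if $t\in\Pi(s)$, and in that case $g<|s-t|<3g$.

Next cut $\{1,\dots,N\}$ into consecutive blocks $J_1,\dots,J_M$ of length $b=4g\lceil\sqrt n/(4g)\rceil$, the last possibly shorter. Paired cells lie in the same block. Define

$$U_i=\frac1g\sum_{t\in J_i}\sum_{s\in\Pi(t)}B(I_t,I_s),\qquad \hat s_n^2=\sum_{i=1}^MU_i^2,\qquad s_n^2=\sum_{i=1}^M\operatorname{Var}U_i,$$

and, with $0/0=0$,

$$T_n^*=\frac1{\hat s_n}\sum_{i=1}^MU_i,\qquad T_n^{\max}=\frac1{\hat s_n}\max_{j\le M}\Big|\sum_{i\le j}U_i\Big|. \tag{4}$$

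The second statistic is intended for causality that is confined to a subperiod or changes sign.

Paired dates must be far enough apart to be nearly independent, and close enough for the drift between them to be negligible. We require

$$\sqrt n\,\{a(g-w)+\omega_n(g)\}+g/\sqrt n\longrightarrow0. \tag{5}$$

**Theorem 3.1.** *A gap satisfying (5) exists if and only if $\sqrt n\rho_n\to0$. Take such a gap and any sequence of laws in $\mathcal P_n$ with $\liminf s_n^2/n>0$.*

*(i) Under $H_0$, $\hat s_n/s_n\to1$ in probability, and*

$$T_n^*\overset d\longrightarrow N(0,1),\qquad T_n^{\max}\overset d\longrightarrow\sup_{0\le u\le1}|W(u)|,$$

*where $W$ is standard Brownian motion.*

*(ii) If $\sum_t\gamma_t^2=o(\sqrt n)$ and $s_n^{-1}\sum_t\gamma_t\to h\in\mathbb R$, then $\hat s_n/s_n\to1$ in probability and $T_n^*\overset d\longrightarrow N(h,1)$.*

At level $\tau$ we reject when $|T_n^*|$ exceeds the upper $\tau/2$ normal quantile $z_{\tau/2}$. The condition on $s_n$ plays the role of $\sigma^2>0$. The ratio $s_n^2/n$ need not converge or stay bounded.

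The next result shows that nothing is lost under stationarity. It contains the theorem of Bai et al. (2017a).

**Theorem 3.2.** *For any sequence of stationary laws in $\mathcal P_n$, null or not, and any gap satisfying (5),*

$$\sum_iU_i=nQ(\hat C)+o_p(\sqrt n).$$

*For a fixed stationary law with $\sum_k\alpha(k)<\infty$, $C_2>0$ and $H_0$, we have $T_n\overset d\longrightarrow N(0,\sigma^2)$ and $\hat s_n^2/(n\hat C_2^2\hat C_4^2)\to\sigma^2$ in probability. If also $\sigma>0$, then $T_n^*=T_n/\sigma+o_p(1)$.*

When $\sqrt n\rho_n$ does not tend to zero, every test meets an obstruction.

**Theorem 3.3.** *There is $\kappa>0$, depending only on $a,l,m,L_x,L_y$, with the following property. Suppose that $\sqrt n\rho_n$ is bounded away from zero along a subsequence. Along it there are stationary laws $P_n^*\in\mathcal P_n$ with $\gamma_t\equiv\gamma\ge\kappa\rho_n$ such that, uniformly over tests $\phi$,*

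$$E_{P_n^*}\phi\le\sup_{P\in\mathcal P_n^0}E_P\phi+o(1).$$

*This remains true if the supremum is restricted to laws under which all $2T$ variables $X_t,Y_t$ are independent.*

Call a sequence of tests *valid* at level $\tau$ if $\limsup_n\sup_{P\in\mathcal P_n^0}E_P\phi_n\le\tau$. Measure the distance from $H_0$ by

$$\Gamma=\max_{k\le n}\Big|\frac1n\sum_{t\le k}\gamma_t\Big|.$$

It vanishes exactly under $H_0$ and equals $|\gamma|$ for stationary laws.

**Theorem 3.4.** *Let $\sum_ka(k)<\infty$ and $0<\tau<1/2$.*

*(i) A valid sequence of tests with*

$$\liminf_n\ \inf\{E_P\phi_n:\ P\in\mathcal P_n\text{ stationary},\ |\gamma|\ge h/\sqrt n\}>\tau\quad\text{for every }h>0$$

*exists if and only if $\sqrt n\rho_n\to0$.*

*(ii) Put $r_n=n^{-1/2}+\rho_n$. There are constants $0<\kappa_1<\kappa_2$ such that, for all large $n$, some test of $\mathcal P_n^0$ against $\{P\in\mathcal P_n:\Gamma\ge\kappa_2r_n\}$ has both maximal error probabilities at most $\tau$, and no test achieves this against $\{P\in\mathcal P_n:\Gamma\ge\kappa_1r_n\}$.*

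## 4 Illustration

The examples below are analytic. We report no simulations.

**One volatility shift.** Take $m=L_x=L_y=1$, $l\ge2$ and $e=1$. Let all $X_t,Y_t$ be independent centered normal variables, with standard deviation 1 in the first half of the sample and 2 in the second. There is no causality, and (1) holds.

Away from the break, $C_t=(q^3,q^2,q^2,q)$, where $q$ equals $q_1\approx0.520$ in the first half and $q_2\approx0.276$ in the second. The law of large numbers gives

$$\frac{T_n}{\sqrt n}\overset p\longrightarrow\frac{q_1q_2(q_1-q_2)^2}{(q_1^2+q_2^2)(q_1+q_2)}\approx0.031.$$

Thus $T_n$ diverges.

In contrast, $d_n(k)\le wk/n$, and Theorem 3.1 gives $T_n^*\to N(0,1)$. To check the variance condition, note that away from the break the term $\psi_t$ of Appendix A2 is a product of independent centered functions of $X$ and of $Y$. The $Y$ factor is autocorrelated only at lags $\pm l$. That correlation is below $1/2$ by the Hoeffding decomposition, so the long-run variance of the product is positive.

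**Many breaks and rough drift.** If $C_t$ changes at most $V_n$ times, at unknown dates and by arbitrary amounts, we may take $\omega_n(k)=\min(1,kV_n/n)$. Under $H_0$, (3) gives the same bound whenever either $\theta$ or $\eta$ has total variation at most $V_n$.

The modulus $\omega_n(k)=\min\{1,K(k/n)^\beta\}$, $0<\beta\le1$, covers null laws for which $\theta$ and $\eta$ are Hölder in $t/n$ with exponents summing to $\beta$.

Table 1 solves $\sqrt n\rho_n\to0$ in these cases. In the break case, the null laws used to prove Theorem 3.3 themselves have at most $V_n$ breaks.

*Table 1. Necessary and sufficient conditions for root-$n$ testing.*

| Mixing bound $a(k)$ | $V_n$ breaks | Drift exponent $\beta$ |
|---|---|---|
| $k^{-r}$, $r>1$ | $V_n=o(n^{(r-1)/(2r)})$ | $\beta>r/(2r-1)$ |
| $\exp(-ck)$, $c>0$ | $V_n=o(\sqrt n/\log n)$ | $\beta>1/2$ |

**Choice of the gap.** The gap $g=\lceil\sqrt n/\log n\rceil$ satisfies (5) for every $r>1$ when $V_n=o(\log n)$. It therefore covers the assumptions of Bai et al. (2017a) without knowledge of the mixing rate. A smaller gap allows more breaks and requires faster mixing. Theorem 3.3 applies to all tests, so a data-driven gap cannot avoid this trade-off.

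## 5 Concluding Remarks

The HJ relation can be tested without stationarity, with normal critical values and no asymptotic loss for stationary data. For summable mixing bounds, the condition $\sqrt n\rho_n\to0$ describes exactly when this can be done with power at every root-$n$ distance.

Two limitations remain. The hypothesis is still the HJ relation, so its difference from conditional independence persists. Also, optimality is proved for bounds on the averaged drift $d_n$ and for the number of breaks. For the smaller class of pointwise Hölder paths we prove only sufficiency.

## Appendix

### A1: Tools for strongly mixing arrays

Throughout, $K$ denotes constants depending only on $a,l,m,L_x,L_y$. Put $\bar a(k)=1$ for $0\le k\le w$ and $\bar a(k)=a(k-w)$ for $k>w$. This bounds the mixing coefficients of $(I_t)$. Since $k\bar a(k)\to0$,

$$\varepsilon(k):=\frac1k\sum_{j=0}^k(j+1)\bar a(j)\longrightarrow0.$$

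**Lemma A1** (Ibragimov, 1962). *If $V'$ and $V$ are bounded functions of $(I_u)_{u\le t}$ and $(I_u)_{u\ge t+k}$ respectively, then $|\operatorname{Cov}(V',V)|\le4\|V'\|_\infty\|V\|_\infty\bar a(k)$.*

Taking $V'$ to be a sign gives $E|E(V-EV\mid I_u,\,u\le t)|\le4\|V\|_\infty\bar a(k)$.

Let $\mathcal F_i$ be generated by the $I_t$ with $t\in J_1\cup\dots\cup J_i$, and let it be trivial for $i\le0$. Write $E_i=E(\cdot\mid\mathcal F_i)$. The next lemma is a two-step form of the martingale approximation of Gordin (1969).

**Lemma A2.** *If each $V_i$ is square integrable and $\mathcal F_i$-measurable, then*

$$E\max_j\Big|\sum_{i\le j}V_i\Big|\le4\Big(\sum_iEV_i^2\Big)^{1/2}+\sum_iE|E_{i-2}V_i|.$$

*Proof.* Write $V_i=(V_i-E_{i-1}V_i)+(E_{i-1}V_i-E_{i-2}V_i)+E_{i-2}V_i$. Each bracket is a martingale difference sequence with second moments at most $EV_i^2$. Apply Doob's $L^2$ inequality to both. $\square$

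**Lemma A3** (McLeish, 1974, Theorem 3.2). *Let $(\xi_{ni})$ be a martingale difference array, and let $k_n$ be nondecreasing, right-continuous, integer-valued functions on $[0,1]$. Suppose that $\max_i|\xi_{ni}|\to0$ in $L^2$, and that $\sum_{i\le k_n(u)}\xi_{ni}^2\to u$ in probability for every $u$. Then $\sum_{i\le k_n(\cdot)}\xi_{ni}$ converges weakly to $W$ in $D[0,1]$.*

### A2: Decomposition of the statistic

The bounds in this section hold uniformly over $\mathcal P_n$ and over $w<g\le2\sqrt n$. Note that $\sqrt n\le b\le9\sqrt n$ and $M\le2\sqrt n$.

Put $Z_t=I_t-C_t$ and

$$\psi_t=2B\Big(Z_t,\ g^{-1}\sum_{s\in\Pi(t)}C_s\Big),$$

so that $E\psi_t=0$ and $|\psi_t|\le4$. The pairing is symmetric, and $2B(C_t,C_s)=\gamma_t+\gamma_s-Q(C_t-C_s)$. Hence

$$U_i=\mu_i+\Delta_i+S_i+R_i, \tag{A.1}$$

where

$$\mu_i=\sum_{t\in J_i}\gamma_t,\qquad \Delta_i=-\frac1{2g}\sum_{t\in J_i}\sum_{s\in\Pi(t)}Q(C_t-C_s),$$

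$$S_i=\sum_{t\in J_i}\psi_t,\qquad R_i=\frac1g\sum_{t\in J_i}\sum_{s\in\Pi(t)}B(Z_t,Z_s).$$

**The drift term.** Grouping pairs by their distance gives

$$\sum_i|\Delta_i|\le\frac ng\sum_{k=g+1}^{3g-1}d_n(k)\le2n\omega_n(3g)\le6n\omega_n(g). \tag{A.2}$$

**The quadratic term.** Consider two pairs $s<t$ and $s'<t'$ of paired dates in $J_i$. The largest of the four indices is at distance at least $\min(|t-t'|,g)$ from the other three. The smallest is at distance at least $\min(|s-s'|,g)$ from the other three.

Each $Z_u$ is centered. Splitting off either extreme factor and using Lemma A1 gives

$$|E\,B(Z_s,Z_t)B(Z_{s'},Z_{t'})|\le K\bar a(\min(j,g)),\qquad j=\max(|s-s'|,|t-t'|).$$

A block contains at most $bg$ pairs. For fixed $(s,t)$, at most $8(j+1)$ pairs have a given value of $j$. Therefore

$$ER_i^2\le Kg^{-2}\,bg\,\{g\varepsilon(g)+bg\,\bar a(g)\}=Kb\{\varepsilon(g)+b\bar a(g)\}. \tag{A.3}$$

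For each pair $s<t$, condition first on $(I_u)_{u\le s}$. Lemma A1 then gives $E|E_{i-2}R_i|\le Kb\bar a(g)$. By Lemma A2 and (A.2),

$$E\max_j\Big|\sum_{i\le j}(\Delta_i+R_i)\Big|\le K\Big[\sqrt n\{\varepsilon(g)+\sqrt n\,\bar a(g)\}^{1/2}+n\bar a(g)+n\omega_n(g)\Big]. \tag{A.4}$$

**The linear term.** Put $v_n^2=\sum_iES_i^2$. Lemma A1 gives $v_n^2\le Kn\sum_{j\le b}\bar a(j)$, which is at most $Kn$ if $a$ is summable. Without summability we still have

$$\sum_iES_i^4=o(n^2),\qquad \sum_iE(E_{i-1}S_i)^2=o(n), \tag{A.5}$$

$$\sum_iE|E_{i-2}S_i|=o(\sqrt n),\qquad \sum_iE|E_{i-2}(S_i^2-ES_i^2)|=o(n). \tag{A.6}$$

For the first bound, take $t_1\le\dots\le t_4$ in $J_i$ with largest consecutive difference $j$. Splitting the product at that difference gives

$$|E\psi_{t_1}\psi_{t_2}\psi_{t_3}\psi_{t_4}|\le K\bar a(j)+K\bar a(t_2-t_1)\bar a(t_4-t_3).$$

There are at most $3b(j+1)^2$ such quadruples, and $\sum_{j\le b}\bar a(j)\le K\log b$. Hence $ES_i^4\le Kb^3\varepsilon(b)+Kb^2\log^2b=o(b^3)$.

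For the second bound, if $t$ is the $j$th element of $J_i$, then $E|E_{i-1}\psi_t|\le16\bar a(j)$ and $|E_{i-1}\psi_t|\le4$. Expand the square and apply the first estimate to the later factor. This gives $E(E_{i-1}S_i)^2\le K\sum_{j\le b}j\bar a(j)=o(b)$.

Finally, $J_i$ is at distance more than $b$ from $J_{i-2}$, and $|S_i|\le4b$. The two sums in (A.6) are therefore at most $Kn\bar a(b)$ and $Knb\bar a(b)$. Since $b\bar a(b)\to0$, (A.6) follows.

Lemma A2 now also yields

$$E\max_j\Big|\sum_{i\le j}S_i\Big|\le4v_n+o(\sqrt n). \tag{A.7}$$

### A3: Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Condition (5) implies $\sqrt n\rho_n\to0$, because $\rho_n\le a(g-w)+\omega_n(g)$.

Conversely, suppose $\sqrt n\rho_n\to0$, and let $k^*$ attain $\rho_n$. Since $ka(k)\to0$, there are integers $k'=o(\sqrt n)$ with $\sqrt n\,a(k')\to0$. Take $g=w+\min(k^*,k')$. Then $a(g-w)\le\rho_n+a(k')$ and $\omega_n(g)\le(w+1)\rho_n$, so (5) holds.

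Now assume (5). Since $a$ is positive, $g\to\infty$. Thus (A.2)–(A.4) give

$$\sum_iE(\Delta_i+R_i)^2=o(n),\qquad E\max_j\Big|\sum_{i\le j}(\Delta_i+R_i)\Big|=o(\sqrt n). \tag{A.8}$$

The triangle inequality in $L^2$ gives $|s_n-v_n|=o(\sqrt n)$. Hence $s_n/v_n\to1$ and $n=O(v_n^2)$.

Put $\xi_i=S_i-E_{i-1}S_i$. Apply Lemma A2 first to $V_i=E_{i-1}S_i$ and then to $V_i=S_i^2-ES_i^2$. By (A.5) and (A.6),

$$\max_j\Big|\sum_{i\le j}(S_i-\xi_i)\Big|=o_p(\sqrt n),\qquad \max_j\Big|\sum_{i\le j}(S_i^2-ES_i^2)\Big|=o_p(n). \tag{A.9}$$

We also have $\sum_i(S_i-\xi_i)^2=o_p(n)$. By the Cauchy–Schwarz inequality, $\sum_i|\xi_i^2-S_i^2|=o_p(v_n^2)$. Moreover, (A.5) gives $E\max_i\xi_i^4=o(v_n^4)$ and $\max_iES_i^2=o(v_n^2)$.

Lemma A3 therefore applies to $\xi_i/v_n$ with

$$k_n(u)=\max\Big\{0\le j\le M:\ \sum_{i\le j}ES_i^2\le uv_n^2\Big\}.$$

Here $k_n(1)=M$, and $k_n$ skips a value $j$ only if $\xi_{j+1}=0$ almost surely. By (A.1), (A.8), (A.9) and the continuous mapping theorem,

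$$\frac1{v_n}\sum_i(U_i-\mu_i)\overset d\longrightarrow N(0,1),\qquad \frac1{v_n}\max_j\Big|\sum_{i\le j}(U_i-\mu_i)\Big|\overset d\longrightarrow\sup_u|W(u)|.$$

In both (i) and (ii), $\sum_i\mu_i^2\le b\sum_t\gamma_t^2=o(n)$. Together with (A.8) and (A.9), this gives

$$\hat s_n=\Big(\sum_iS_i^2\Big)^{1/2}+o_p(\sqrt n)=v_n(1+o_p(1)).$$

In (i), every $\mu_i$ is zero. In (ii), $\sum_i\mu_i=\sum_{t\le n}\gamma_t+O(g)$ and $g=o(\sqrt n)$. Both assertions follow. $\square$

*Proof of Theorem 3.2.* Here $C_t=C$, $\Delta_i=0$ and $\psi_t=2B(Z_t,C)$. Expanding $Q$ gives

$$nQ(\hat C)=n\gamma+\sum_{t\le n}2B(Z_t,C)+nQ(\hat C-C).$$

The last term is $O_p(\log n)$ by Lemma A1. Removing the dates $t>N$ changes the first two terms by $O(g)$. The first claim now follows from (A.1) and (A.8), whose proof did not use the variance condition.

Under $H_0$, $2B(x,C)=C_2C_4\nabla'x$. Summability of $\alpha$ then gives $v_n^2/n\to(C_2C_4\sigma)^2$. If $\sigma>0$, the remaining claims follow from Theorem 3.1, (2) and $\hat C\to C$ in probability. If $\sigma=0$, (A.7) and (A.8) show that $\sum_iU_i$ and $\hat s_n$ are both $o_p(\sqrt n)$, which proves the claims in that case. $\square$

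### A4: Proof of Theorem 3.3

**Construction.** Fix an integer $D\ge2w$ and $0<p\le1$, and put $\lambda=p/D$. Independently at each $s\in\mathbb Z$, with probability $\lambda$, start a *spell* covering the dates $s,\dots,s+D-1$. Let $\zeta$ be the set of covered dates.

For $t\in\zeta$, put $X_t=Y_t=0$. At all other dates let the $X_t,Y_t$ be independent and uniform on $\{0,2e\}$. For vector series, set the remaining coordinates to zero. Call this stationary law $P_{D,p}$, and call the law without spells $P^\circ$.

**Mixing.** Let $A$ depend on dates up to $0$, and $A'$ on dates from $k$ on. Let $A''$ be the event $A'$ evaluated after deleting all spells that start at dates $s\le0$. Then $A''$ is independent of $A$, and $P(A'\triangle A'')\le\lambda(D-k)_+$. Hence

$$\alpha(k)\le p\,1\{k<D\}. \tag{A.10}$$

**Distance from the null.** Under $P^\circ$, the indicators $1\{X_j=X_{j+l}\}$ and $1\{Y_j=Y_{j+l}\}$ are independent fair coins. The corresponding vector $C^\circ$ satisfies $Q(C^\circ)=0$. With $\mathbf 1=(1,1,1,1)$, (3) gives

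$$\kappa_0:=2B(C^\circ,\mathbf 1)=2^{-L_x}(1-2^{-m})(1-2^{-L_y})>0.$$

Let $\pi_1$ be the probability that the window of $I_t$ lies in $\zeta$. Let $\pi_2$ be the probability that it meets $\zeta$ without lying in it. A spell contains the window for $D-w+1$ starting dates and meets it for $D+w-1$ starting dates. Thus

$$\pi_1\ge p/4,\qquad \pi_1+\pi_2\le2p,\qquad \pi_2\le2wp/D.$$

Under $P_{D,p}$ we have $C=C^\circ+\pi_1(\mathbf 1-C^\circ)+O(\pi_2)$. It follows that $\gamma\ge\kappa_0p/4-K(p/D+p^2)$. So there are constants $D_0\ge2w$ and $p_0\in(0,1]$ such that

$$\gamma\ge\kappa_0p/8\qquad\text{whenever }D\ge D_0\text{ and }p\le p_0. \tag{A.11}$$

**Choice of parameters.** Let $D_1$ be the largest $k$ with $a(k)\ge\rho_n/2$, or zero if there is none. Since $ka(k)\to0$ and $\sqrt n\rho_n$ is bounded below, $D_1=o(\sqrt n)$. The definition of $\rho_n$ gives $\omega_n(D_1+1)\ge\rho_n/2$. Take

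$$D=\max(D_0,D_1),\qquad p=\rho_n\min\{p_0/2,\ a(D_0)/2,\ 1/(32w)\}.$$

Because $2D\ge D_1+1$, we have $\omega_n(D)\ge\rho_n/4$. Using also $\rho_n\le2$, we obtain

$$p\le p_0,\qquad p\le a(D),\qquad 8wp\le\omega_n(D).$$

By (A.10) and (A.11), $P_n^*=P_{D,p}$ belongs to $\mathcal P_n$ and has $\gamma\ge\kappa\rho_n$.

**The alternative is nearly a mixture of nulls.** Let $\nu$ be the number of spells meeting the observation period. It is binomial, with mean $\lambda(T+D-1)\sim np/D\to\infty$. Hence $P(\nu\le2\lambda n)\to1$.

Condition on a spell configuration with $\nu\le2\lambda n$. All variables are then independent, so $H_0$ holds and $\alpha(k)=0$. The conditional vectors $C_t$ differ from $C^\circ$ for at most $2\nu D$ values of $t$. They satisfy $C_{t+1}\ne C_t$ for at most $2\nu w$ values of $t$. Therefore

$$d_n(k)\le\frac{\min(4\nu D,\ 2\nu wk)}n\le8wp\min(k/D,1)\le\omega_n(D)\min(k/D,1)\le\omega_n(k).$$

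The conditional law thus belongs to $\mathcal P_n^0$. Averaging over configurations gives

$$E_{P_n^*}\phi\le\sup_{P\in\mathcal P_n^0}E_P\phi+P(\nu>2\lambda n),$$

and only laws with independent variables were used.

If $\omega_n(k)\le kV_n/n$, the number of changes of $C_t$ is at most $2\nu w\le4wpn/D\le V_n$, as claimed in Section 4. $\square$

### A5: Proof of Theorem 3.4

*(i)* Necessity follows from Theorem 3.3. For sufficiency, take a gap satisfying (5) and reject when

$$\Big|\sum_iU_i\Big|>z_{\tau/2}\max(\hat s_n,\delta\sqrt n).$$

First fix $\delta>0$. Any sequence of null laws has a subsequence along which $v_n/\sqrt n\to v\in[0,K]$. If $v>0$, Theorem 3.1 bounds the limiting rejection probability by $\tau$. If $v=0$, (A.7) and (A.8) give $\sum_iU_i=o_p(\sqrt n)$. The test is therefore valid for every fixed $\delta$. By a diagonal argument it remains valid for some sequence $\delta_n\to0$, which we now use.

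Take stationary laws with $\sqrt n|\gamma|\ge h$. Pass to a subsequence along which $\gamma$ has constant sign, $v_n/\sqrt n\to v\le K$, and $\sqrt n|\gamma|\to h'\in[h,\infty]$.

If $v>0$ and $h'<\infty$, Theorem 3.1(ii) gives limiting power

$$P(|N(h'/v,1)|>z_{\tau/2})\ge P(|N(h/K,1)|>z_{\tau/2})>\tau.$$

Otherwise $v_n=o(n|\gamma|)$. Then (A.7) and (A.8) give $\sum_iU_i=n\gamma(1+o_p(1))$, while

$$\hat s_n\le\sqrt{nb}\,|\gamma|+O_p(v_n)+o_p(\sqrt n)=o_p(n|\gamma|).$$

In this case the power tends to one.

*(ii)* For the upper bound, let $k^*$ attain $\rho_n$ and take $g=w+\min(k^*,\lfloor\sqrt n\rfloor)$. Then $\bar a(g)+\omega_n(g)\le Kr_n$. Every date is within $K\sqrt n$ of the end of a block, and $|\gamma_t|\le1$. By (A.1), (A.4) and (A.7),

$$\sup_{P\in\mathcal P_n}E_P\bigg|\max_j\Big|\sum_{i\le j}U_i\Big|-n\Gamma\bigg|\le Knr_n.$$

With this $K$, reject when $\max_j|\sum_{i\le j}U_i|>Knr_n/\tau$. Markov's inequality bounds both errors by $\tau$ if $\kappa_2=3K/\tau$.

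For the lower bound, Theorem 3.3 handles all large $n$ with $\rho_n\ge n^{-1/2}$, since $\tau<1-\tau$.

For the remaining $n$, use $P_{D,p}$ with $D=D_0$ and $p=h/\sqrt n$. For large $n$ this law belongs to $\mathcal P_n$, and (A.11) gives $\Gamma\ge\kappa_0hr_n/16$. Restrict $\zeta$ to the observation period. The likelihood ratio with respect to $P^\circ\in\mathcal P_n^0$ is

$$\Lambda=E_\zeta\prod_{t\in\zeta}\big(4\cdot1\{X_t=Y_t=0\}\big).$$

Hence $E_{P^\circ}\Lambda^2=E\,4^{|\zeta\cap\zeta'|}$, where $\zeta'$ is an independent copy of $\zeta$.

Suppose $\zeta'$ is formed by $\nu'$ spells. At most $2D\nu'$ starting dates produce a spell meeting it, and each such spell adds at most $D$ to the intersection. With $x=2D4^D\lambda$, we obtain for large $n$

$$E_{P^\circ}\Lambda^2\le E(1+4^D\lambda)^{2D\nu'}\le\exp\{\lambda(T+D)(\exp(x)-1)\}\le\exp(Kh^2).$$

For a small fixed $h$, the total variation distance between $P_{D,p}$ and $P^\circ$ is therefore below $1-2\tau$. No test can then have both errors at most $\tau$. Taking $\kappa_1\le\min(\kappa/2,\kappa_0h/16)$ finishes the proof. $\square$
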